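\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[small,bf]{caption}
\usepackage[margin=1in]{geometry}
\usepackage{sectsty}
\allsectionsfont{\sffamily}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\define}{\triangleq}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gap}{\Delta_\lambda}
\newcommand{\ugap}{\underline{\Delta}_\lambda}
\newcommand{\rms}[1]{[\![#1]\!]}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\vb}{\mathbf{b}}
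\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\begin{document}

\title{\LARGE\bfseries A Short Convergence Proof for Compressed Exact Diffusion with Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit CED-EF, the method of Alghunaim and Yuan for decentralized stochastic optimization over $N$ agents with biased $\delta$-contractive compressors. We give a short, self-contained proof of their nonconvex convergence theorem. Their theorem under the Polyak--\L{}ojasiewicz (P\L) condition follows from the same estimate in a few more lines. The proof measures whole trajectories in a root-mean-square norm. In that norm, the interaction of network and compressor reduces to one scalar linear inequality, which replaces the coupled recursions and Lyapunov functions of the original analysis. Both theorems are obtained under weaker parameter conditions. As a consequence, with $\gap$ the spectral gap, the nonconvex transient time improves from $\cO(N^3/(\delta^4\gap^4))$ to $\cO(N^3/(\delta^4\gap^2))$, and the P\L{} transient time improves from $\widetilde\cO(N/(\delta^2\gap^2))$ to $\widetilde\cO(N/(\delta^2\gap))$.
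\end{abstract}

\section{Introduction}

\subsection{Problem setup}
Let $N\ge2$ agents occupy the nodes of a connected graph. Their common task is
\begin{equation}\label{problem}
\min_{x\in\real^n}\ f(x)\define\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)\define\Ex_{\xi_i}\big[F_i(x;\xi_i)\big].
\end{equation}
Agent $i$ can sample gradients of its own loss $F_i$ and send compressed messages to its neighbors. The functions $f_i$ may be nonconvex, and no similarity among them is assumed.

Alghunaim and Yuan \cite{AY} introduced CED-EF for this setting and proved that it achieves linear speedup in $N$ with biased compressors. Our aim is to prove their result more simply, for the same algorithm and under the same assumptions on the problem.

\subsection{Related work}
CED-EF builds on exact diffusion (ED) \cite{ED,NIDS}, which corrects the bias caused by heterogeneous data. Without compression, the work \cite{D2} analyzes this method for nonconvex objectives through a second-order recursion in each eigenspace of the mixing matrix. The work \cite{unified} obtains the transient time $\cO(N^3/\gap^2)$. With compression, CEDAS \cite{CEDAS} covers unbiased compressors. The message sent by CED-EF has the form used in EControl \cite{EControl}.

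To our knowledge, the only existing proof for CED-EF is the one in \cite{AY}. It diagonalizes the primal-dual dynamics with explicit complex eigenvectors and estimates the blocks of the change of basis. It then derives three coupled one-step inequalities with nine coefficients, combines them in a Lyapunov function, and reconciles about a dozen parameter constraints. The P\L{} case requires a second Lyapunov function and a second list of constraints.

We keep three devices from \cite{AY}: the error-corrected centroid (a virtual iterate as in \cite{SCJ}), the splitting of the gradient at that centroid, and a shift of the state by a multiple of the compression error. The quadratic form \eqref{form} is a rescaled real expression of the norm that \cite{AY} obtains by diagonalization. Bounding gains between sequences and then closing the loop is the classical small-gain method, applied to decentralized optimization with exponentially weighted norms in \cite{NOS}. Lemma~\ref{lem:gain} is a standard geometric-series estimate; compare \cite[Lemma~4]{D2}. The descent inequality and the stepsize balancing are also standard \cite{Kol}. Everything we need from these sources is proved below.

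\subsection{Contributions}
\begin{enumerate}
\item {\bfseries\small A short proof.} We bound the network deviation by the compression error, and the compression error by the compressor's input, each in a norm over the whole trajectory. Substitution gives the single inequality \eqref{loop}. There are no Lyapunov weights to choose, and the only two smallness conditions are read off from that inequality.

\item {\bfseries\small Both theorems at full strength.} The nonconvex and P\L{} results differ only in how the norm weights time. Remarks~\ref{rem:ncvx} and~\ref{rem:pl} check that our statements contain Theorems~1 and~2 of \cite{AY} for all parameters admitted there.

\item {\bfseries\small Better network dependence.} In each eigenspace, the forcing by the compression error and the damping are proportional to the same eigenvalue, which cancels. In \cite{AY} they are estimated at opposite ends of the spectrum. The cancellation gives CED-EF the dependence on $\gap$ known for uncompressed ED; see Table~\ref{tab}.
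\end{enumerate}

\section{The algorithm}

\subsection{Network combination matrix}
Agent $i$ multiplies the message of agent $j$ by a weight $w_{ij}$, which vanishes unless $j=i$ or $j$ is a neighbor of $i$. We write $W=[w_{ij}]\in\real^{N\times N}$.

\subsection{CED-EF}
The method of \cite{AY} has positive parameters $\alpha,\beta,\gamma,\theta,\eta$ and compressors $\cC_i:\real^n\to\real^n$. All agents start from one deterministic point: $x_i^0=\phi_i^0=\psi_i^0=x^0$ and $y_i^0=e_i^0=0$. At iteration $k$, agent $i$ forms
\begin{subequations}\label{alg}
\begin{equation}
s_i^k=x_i^k-\alpha\nabla F_i(x_i^k;\xi_i^k)-y_i^k-\phi_i^k,\qquad q_i^k=\cC_i(s_i^k+\eta e_i^k).
\end{equation}
It transmits $q_i^k$, computes $\tilde q_i^k=\sum_jw_{ij}q_j^k$, and sets
\begin{gather}
e_i^{k+1}=e_i^k+s_i^k-q_i^k,\qquad \phi_i^{k+1}=\phi_i^k+\beta q_i^k,\qquad \psi_i^{k+1}=\psi_i^k+\beta\tilde q_i^k,\\
x_i^{k+1}=(1-\gamma)\phi_i^{k+1}+\gamma\psi_i^{k+1},\qquad
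y_i^{k+1}=y_i^k+\gamma\big(\phi_i^k+\theta q_i^k-\psi_i^k-\theta\tilde q_i^k\big).
\end{gather}
\end{subequations}
The guarantees concern the centroid $c^k\define\frac1N\sum_i(\phi_i^k+\beta e_i^k)$, which is denoted $\bar\phi_e^k$ in \cite{AY}.

\section{Convergence result}

\subsection{Main assumptions}
The assumptions are those of \cite{AY}. Let $\cF^k$ be the $\sigma$-field of all randomness drawn before iteration $k$.

\begin{assumption}[\textsc{Weight matrix}]\label{as:W}
$W$ is a primitive, symmetric, doubly stochastic matrix with nonnegative entries.
\end{assumption}
\noindent With its eigenvalues written as $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$, put $\gap\define1-\lambda_2$ and $\ugap\define1-\lambda_N$. Thus $0<\gap\le\ugap<2$.

\begin{assumption}[\textsc{Smoothness}]\label{as:f}
Every $\nabla f_i$ is $L$-Lipschitz, and $f^\star\define\inf f$ is finite.
\end{assumption}

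\begin{assumption}[\textsc{Gradient noise}]\label{as:noise}
Given $\cF^k$, the errors $\nabla F_i(x_i^k;\xi_i^k)-\nabla f_i(x_i^k)$, $i=1,\dots,N$, are independent, have mean zero, and have second moments at most $\sigma^2$.
\end{assumption}

\begin{assumption}[\textsc{Compression}]\label{as:C}
There is $\delta\in(0,1]$ with $\Ex\|\cC_i(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $i$ and $x$. The randomness used by the compressors at iteration $k$ is independent of $\cF^k$ and the gradient samples.
\end{assumption}

\noindent Define
\begin{equation}\label{params}
\tau\define\alpha\beta,\qquad
\nu\define1-\frac{(\beta+\theta)^2\gamma\ugap}{4\beta},\qquad
\varepsilon_1\define\frac{\beta\sqrt{1-\delta}}{\sqrt\nu\,\theta\eta\delta},\qquad
\varepsilon_2\define\frac{\tau L}{\sqrt\nu\,\theta\gamma\gap}.
\end{equation}
We require of the parameters that
\begin{equation}\label{adm}
\eta\le1,\qquad\gamma\ugap\le2,\qquad\nu>0,\qquad\varepsilon_1\le\frac1{100},\qquad\varepsilon_2\le\frac1{40}.
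\end{equation}

\subsection{General nonconvex results}
Let $\tilde f\define f-f^\star$ and $\varsigma_0^2\define\frac1N\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2$, and set
\begin{equation}\label{Psi}
\begin{aligned}
\Psi_1&\define\frac{L\sigma^2}{N},&\qquad
\Psi_2&\define L^2\sigma^2\left[\frac1{\nu\theta\gamma\gap}+\frac{\varepsilon_1^2}{\beta\gamma\gap}\right],\\
\widetilde\Psi_2&\define\frac{L^2\varsigma_0^2}{\nu\theta\beta\gamma^2\gap^2},&
\Psi_3&\define\frac{L^4\sigma^2}{N\nu\theta^2\beta\gamma^3\gap^3}.
\end{aligned}
\end{equation}
Throughout, $C_0$ is an absolute constant; the proof gives $C_0=12304$.

\begin{theorem}[\textsc{Nonconvex setting}]\label{thm:ncvx}
Under Assumptions~\ref{as:W}--\ref{as:C} and condition \eqref{adm}, for every $K\ge1$,
\begin{equation}\label{main}
\frac1K\sum_{k=0}^{K-1}\Ex\|\nabla f(c^k)\|^2\le\frac{4\tilde f(x^0)}{\tau K}+2\tau\Psi_1+2C_0\left[\tau^2\Big(\Psi_2+\frac{\widetilde\Psi_2}{K}\Big)+\tau^4\Psi_3\right].
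\end{equation}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:ncvx}, using the lemmas of Appendices~\ref{app:prelim} and~\ref{app:lemmas}.

\begin{remark}[\textsc{Recovering Theorem~1 of \cite{AY}}]\label{rem:ncvx}
In the notation \eqref{params}, that theorem assumes
\[
\eta\le1,\qquad\gamma\le1,\qquad\nu>0,\qquad\varepsilon_1\le\frac{\gap}{832\sqrt3\,\ugap},\qquad\varepsilon_2\le\frac1{40},
\]
together with $\beta\le\theta$ and one more bound on $\tau$. These conditions imply \eqref{adm}. Its conclusion is \eqref{main} up to absolute constants, with the bracket in $\Psi_2$ replaced by
\begin{equation}\label{oldbracket}
\frac1{\nu\theta\gamma\gap}+\frac{1-\delta}{\eta^2\delta^2}+\frac1{\beta\gamma\ugap}.
\end{equation}
Its conditions give $\varepsilon_1^2\le\gap/\ugap$, so our bracket is at most \eqref{oldbracket}. Hence Theorem~\ref{thm:ncvx} contains it.
\end{remark}

Our bound on $\varepsilon_1$ has no factor $\gap/\ugap$. We can therefore choose $\beta$ independently of the graph.

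\begin{corollary}[\textsc{Convergence rate}]\label{cor:ncvx}
Under Assumptions~\ref{as:W}--\ref{as:C}, let $\chi\define\ugap/\gap$ and take
\begin{equation}\label{choice}
\theta=\eta=1,\qquad\beta=\delta/150,\qquad\gamma=\beta/\ugap.
\end{equation}
For each $K$ there is a stepsize $\alpha$ such that, with constants depending only on $L$ and $\tilde f(x^0)$,
\begin{equation}\label{rate}
\frac1K\sum_{k=0}^{K-1}\Ex\|\nabla f(c^k)\|^2
=\cO\left(\frac{\sigma}{\sqrt{NK}}+\Big(\frac{\sigma^2\chi}{\delta^2K^2}\Big)^{1/3}+\frac{\chi+(\varsigma_0\chi)^{2/3}}{\delta K}\right).
\end{equation}
For fixed $\sigma>0$ and $\varsigma_0$, the first term dominates after $K_{\rm tr}=\cO(N^3\chi^2/\delta^4)$ iterations.
\end{corollary}

\noindent The choice \eqref{choice} has $\gamma\le1$ whenever $\ugap\ge1/150$. Neither \eqref{alg} nor our analysis needs $\gamma\le1$.

\subsection{P\L{} condition result}

\begin{assumption}[\textsc{P\L{} condition}]\label{as:PL}
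There is $\mu\in(0,L]$ with $\|\nabla f(x)\|^2\ge2\mu\tilde f(x)$ for all $x$.
\end{assumption}

\begin{theorem}[\textsc{P\L{} setting}]\label{thm:pl}
Let Assumptions~\ref{as:W}--\ref{as:PL} and condition \eqref{adm} hold, and let $\mu\tau\le\eta\delta/3$. For every $K\ge1$,
\begin{equation}\label{mainPL}
\Ex\tilde f(c^K)\le\exp\Big(-\frac{\mu\tau K}2\Big)\big(\tilde f(x^0)+C_0\tau^3\widetilde\Psi_2\big)+\frac{\tau\Psi_1+C_0(\tau^2\Psi_2+\tau^4\Psi_3)}{\mu}.
\end{equation}
\end{theorem}

\noindent This theorem and its corollary are proved in Appendix~\ref{app:pl}.

\begin{remark}[\textsc{Recovering Theorem~2 of \cite{AY}}]\label{rem:pl}
The hypotheses of that theorem include $\eta,\gamma\le1$, $\nu\ge\frac12$, and
\[
\frac{\beta\sqrt{1-\delta}}{\theta\eta\delta}\le\frac{\gap}{8192\,\ugap},\qquad
\tau\le\min\Big\{\frac{\theta\gamma\gap}{128L},\frac{\eta\delta}{4\mu}\Big\}.
\]
These imply our hypotheses, and again $\varepsilon_1^2\le\gap/\ugap$. Its conclusion has the form \eqref{mainPL} with two changes. The bracket in $\Psi_2$ is replaced by one that is at least \eqref{oldbracket}. The term $C_0\tau^3\widetilde\Psi_2$ is replaced by $\cO(\bar\tau\tau^2\widetilde\Psi_2)$, where $\bar\tau\ge\tau$. Hence Theorem~\ref{thm:pl} contains it.
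\end{remark}

\begin{corollary}[\textsc{P\L{} convergence rate}]\label{cor:pl}
Under Assumptions~\ref{as:W}--\ref{as:PL} with $\sigma>0$, take the parameters \eqref{choice}. For each $K$ there is a stepsize $\alpha$ such that
\begin{equation}\label{ratePL}
\Ex\tilde f(c^K)\le\widetilde\cO\left(\frac{L\sigma^2}{\mu^2NK}+\frac{L^2\sigma^2\chi}{\mu^3\delta^2K^2}\right)+A_0\exp\Big(-\frac{\mu\tau_{\max}K}2\Big),
\end{equation}
where $\tau_{\max}=\Theta(\delta/(L\chi))$ and $A_0=\tilde f(x^0)+\cO(\varsigma_0^2/L)$. For fixed $L/\mu$, the transient time is $K_{\rm tr}=\widetilde\cO(N\chi/\delta^2)$.
\end{corollary}

\begin{table}[t]
\centering
\caption{Dominant transient times, omitting logarithms and fixed problem constants. For CEDAS, $C$ is the variance parameter of the compressor and the second entry assumes strong convexity.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccl}
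\toprule
\textbf{Method}&\textbf{Nonconvex}&\textbf{P\L}&\textbf{Compression}\\
\midrule
ED \cite{unified}&$N^3/\gap^2$&$N/\gap$&none\\
CEDAS \cite{CEDAS}&$N^3C^6/\gap^4$&$NC^3/\gap^2$&unbiased\\
CED-EF \cite{AY}&$N^3/(\delta^4\gap^4)$&$N/(\delta^2\gap^2)$&contractive\\
CED-EF \textbf{[this analysis]}&$N^3/(\delta^4\gap^2)$&$N/(\delta^2\gap)$&contractive\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Convergence analysis preliminaries}\label{app:prelim}
Assumptions~\ref{as:W}--\ref{as:C} and condition \eqref{adm} are in force in all lemmas.

\subsection{CED-EF in compact form}
Bold letters stack the agents' vectors. We give $(\real^n)^N$ the \emph{normalized} inner product $\langle\vu,\vv\rangle=\frac1N\sum_i\langle u_i,v_i\rangle$ and identify $c\in\real^n$ with $(c,\dots,c)$, which has the same norm. The average $\bar\vu$ and the deviation $\Pi\vu\define\vu-\bar\vu$ are orthogonal projections of $\vu$. Write $\nabla\vf(\vx)\define(\nabla f_i(x_i))_i$ and $\vg^k\define(\nabla F_i(x_i^k;\xi_i^k))_i$.

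Let $\mH\define\gamma(I_N-W)\otimes I_n$ and $a\define\gamma\gap$. Then $\mH=\Pi\mH=\mH\Pi$, and the eigenvalues $h$ of $\mH$ on the range of $\Pi$ lie in $[a,\gamma\ugap]$. In particular $\|\mI-\mH\|\le1$. By the definition of $\nu$, each such $h$, including $h=a$, satisfies
\begin{equation}\label{spec}
(\beta+\theta)^2h\le4(1-\nu)\beta,\qquad\text{hence}\qquad\theta h<1\quad\text{and}\quad(\beta+\theta)h\le2\sqrt{\beta h}\le\frac{4\beta}\theta.
\end{equation}
By induction $\psi_i^k=\sum_jw_{ij}\phi_j^k$, so \eqref{alg} reads
\begin{equation}\label{compact}
\begin{gathered}
\vx^k=(\mI-\mH)\bphi^k,\qquad\vs^k=-\mH\bphi^k-\vy^k-\alpha\vg^k,\\
\ve^{k+1}=\ve^k+\vs^k-\vq^k,\qquad\bphi^{k+1}=\bphi^k+\beta\vq^k,\qquad\vy^{k+1}=\vy^k+\mH(\bphi^k+\theta\vq^k).
\end{gathered}
\end{equation}
Assumptions~\ref{as:f}--\ref{as:C} show, again by induction, that all these vectors have finite second moments.

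Define the gradient mismatch, drift and noise by
\[
\vm^k\define\nabla\vf(\vx^k)-\nabla\vf(c^k),\qquad
\vt^k\define\nabla\vf(c^{k+1})-\nabla\vf(c^k),\qquad
\bzeta^k\define\vg^k-\nabla\vf(\vx^k).
\]
The $\bzeta^k$ are martingale differences, and
\begin{equation}\label{noise}
\bar\vg^k=\nabla f(c^k)+\bar\vm^k+\bar\bzeta^k,\qquad\Ex\|\bzeta^k\|^2\le\sigma^2,\qquad\Ex\|\bar\bzeta^k\|^2\le\sigma^2/N.
\end{equation}

\subsection{Centroid and average deviation}
The deviation from the centroid moves like a damped oscillator with position $\vu^k$ and velocity $\vv^k+\vb^k$, where
\[
\vu^k\define\beta^{-1}\Pi(\bphi^k+\beta\ve^k),\qquad
\vb^k\define(\beta+\theta)\mH\ve^k-\alpha\Pi(\vm^k+\bzeta^k),\qquad
\vv^k\define\Pi\vs^k-\vb^k.
\]

\begin{lemma}[\textsc{Centroid and deviation dynamics}]\label{lem:dyn}
We have $c^0=x^0$, $\vu^0=0$, $\vv^0=-\alpha\Pi\nabla\vf(x^0)$, and
\begin{subequations}
\begin{align}
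c^{k+1}&=c^k-\tau\bar\vg^k,\label{dync}\\
\vu^{k+1}&=\vu^k+(\vv^k+\vb^k),\label{dynu}\\
\vv^{k+1}&=\vv^k-\beta\mH\vu^k-(\beta+\theta)\mH(\vv^k+\vb^k)+\beta\mH\ve^k-\alpha\Pi\vt^k.\label{dynv}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
The initial values follow from $\bphi^0=x^0$, $\ve^0=0$ and $\vs^0=-\alpha\vg^0$. By \eqref{compact}, the increment of $\bphi^k+\beta\ve^k$ is $\beta\vs^k$. Also $\bar\vy^k=0$, so $\bar\vs^k=-\alpha\bar\vg^k$. Taking the average and the deviation of the increment gives \eqref{dync} and \eqref{dynu}. Next, \eqref{compact} gives
\[
\vs^{k+1}-\vs^k=-\mH\bphi^k-(\beta+\theta)\mH\vq^k-\alpha(\vg^{k+1}-\vg^k).
\]
Apply $\Pi$ and substitute $\mH\bphi^k=\beta\mH(\vu^k-\ve^k)$, $\vq^k=\vs^k-(\ve^{k+1}-\ve^k)$ and $\vg^k=\nabla\vf(c^k)+\vm^k+\bzeta^k$. The result is
\[
\Pi\vs^{k+1}-\Pi\vs^k=-\beta\mH(\vu^k-\ve^k)-(\beta+\theta)\mH\Pi\vs^k-\alpha\Pi\vt^k+\vb^{k+1}-\vb^k,
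\]
which is \eqref{dynv}.
\end{proof}

\section{Intermediate lemmas}\label{app:lemmas}

\subsection{A norm on trajectories}
Fix $K\ge1$ and a number $\rho$ with $0\le\rho\le\frac16\min\{\theta a,\eta\delta\}$. For a random sequence $Z=(Z^k)_{k\ge0}$ in a Euclidean space with norm $|\cdot|$, put
\[
\rms{Z}\define\Big(\sum_{k=0}^{K-1}\pi_k\,\Ex|Z^k|^2\Big)^{1/2},\qquad
\pi_k\define\frac{(1-\rho)^{K-1-k}}\Omega,\qquad\Omega\define\sum_{j=0}^{K-1}(1-\rho)^j.
\]
Theorem~\ref{thm:ncvx} uses only $\rho=0$, for which $\pi_k=1/K$. The weights sum to one, and $\rms{\cdot}$ obeys the triangle inequality. Delaying a sequence by $j$ steps, with zeros inserted at the start, multiplies $\rms{\cdot}$ by at most $(1-\rho)^{-j/2}$.

\begin{lemma}[\textsc{Gain of a stable recursion}]\label{lem:gain}
Let $X^{k+1}=AX^k+Z^k+\Xi^k$, where $A$ is a fixed linear map with $|AX|^2\le(1-d)|X|^2$ for some $d\in[\theta a,1)$. Suppose that $X^0$ is deterministic and the $\Xi^k$ are martingale differences. Then, for any sequence $Z$, adapted or not,
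\[
\rms{X}\le\frac3d\rms{Z}+\frac2{\sqrt d}\big(\rms{\Xi}+\sqrt{\pi_0}\,|X^0|\big).
\]
\end{lemma}

\begin{proof}
Let $r=\sqrt{1-d}$ and $\omega=\sqrt{1-\rho}$. Then $\omega^2-r^2\ge5d/6$, and so $\omega-r\ge d/3$. Write
\[
X^k=\sum_{j=1}^kA^{j-1}Z^{k-j}+\sum_{j=1}^kA^{j-1}\Xi^{k-j}+A^kX^0.
\]
By the triangle inequality, the first sequence has norm at most $\sum_{j\ge1}r^{j-1}\omega^{-j}\rms{Z}=\rms{Z}/(\omega-r)$. The terms of the second sum are uncorrelated, so its squared norm is at most $\sum_{j\ge1}r^{2j-2}\omega^{-2j}\rms{\Xi}^2=\rms{\Xi}^2/(\omega^2-r^2)$. The third has squared norm at most $\pi_0|X^0|^2\sum_{k\ge0}(r/\omega)^{2k}\le\pi_0|X^0|^2/(\omega^2-r^2)$. Add the three norms.
\end{proof}

\subsection{Intermediate bounds}

\begin{lemma}[\textsc{Average deviation bound}]\label{lem:dev}
The quantity $V\define\max\{\sqrt{\beta a}\,\rms{\vu},\rms{\vv}\}$ satisfies
\[
\sqrt\nu\,V\le\frac{9\beta}\theta\rms{\ve}+\frac{3\alpha}{\theta a}\Big(\sqrt{\beta a}\,\rms{\vm}+\rms{\vt}\Big)+2\alpha\sigma\sqrt{\frac\beta\theta}+2\alpha\varsigma_0\sqrt{\frac{\pi_0}{\theta a}}.
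\]
\end{lemma}

\begin{proof}
Fix an eigenvalue $h>0$ of $\mH$, and let a subscript $h$ denote orthogonal projection onto its eigenspace. Put $p=\beta h$ and $\ell=(\beta+\theta)h$, so that $\ell^2\le4(1-\nu)p$ by \eqref{spec}. On pairs of vectors in this eigenspace, use the Euclidean norm
\begin{equation}\label{form}
|(u,v)|^2\define p\|u\|^2+\langle v,v+\ell u\rangle\ \ge\ \nu\max\{p\|u\|^2,\|v\|^2\}.
\end{equation}
The inequality follows by completing the square in $v$ or in $u$. Let $A(u,v)\define(u+v,(1-\ell)v-pu)$ and $Bb\define(b,-\ell b)$. Expanding with $\ell-p=\theta h$ gives
\[
|A(u,v)|^2=p\|u+v\|^2+\langle(1-\ell)v-pu,\ v+\theta hu\rangle=(1-\theta h)\,|(u,v)|^2,\qquad|Bb|^2=p\|b\|^2.
\]
By \eqref{dynu}--\eqref{dynv}, the pair $X_h^k=(\vu_h^k,\vv_h^k)$ obeys the recursion of Lemma~\ref{lem:gain} with $d=\theta h$ and
\[
Z^k=B(\ell\ve_h^k-\alpha\vm_h^k)+(0,\ p\ve_h^k-\alpha\vt_h^k),\qquad\Xi^k=-\alpha B\bzeta_h^k.
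\]
Since $\ell\le2\sqrt p$, we have $|Z^k|\le3p\|\ve_h^k\|+\alpha\sqrt p\,\|\vm_h^k\|+\alpha\|\vt_h^k\|$. Therefore
\[
\rms{X_h}\le\frac{9\beta}\theta\rms{\ve_h}+\frac{3\alpha}{\theta h}\Big(\sqrt{\beta h}\,\rms{\vm_h}+\rms{\vt_h}\Big)+2\alpha\sqrt{\frac\beta\theta}\,\rms{\bzeta_h}+2\sqrt{\frac{\pi_0}{\theta h}}\,\|\vv_h^0\|.
\]
No coefficient increases with $h$, so we may replace $h$ by $a$ in each. Now take the $\ell^2$ norm over the distinct eigenvalues $h>0$. By \eqref{form}, the left side is at least $\sqrt\nu\,V$. On the right, use the triangle inequality, orthogonality of the eigenspaces, $\rms{\bzeta}\le\sigma$ and $\|\vv^0\|=\alpha\varsigma_0$.
\end{proof}

\begin{lemma}[\textsc{Error-feedback bound}]\label{lem:ef}
$\displaystyle\rms{\ve}\le\frac{3\sqrt{1-\delta}}{\eta\delta}\rms{\vs}$.
\end{lemma}

\begin{proof}
We have $\ve^{k+1}=(1-\eta)\ve^k+(\vs^k+\eta\ve^k-\vq^k)$. Conditioning on the compressor's input gives $\Ex\|\vs^k+\eta\ve^k-\vq^k\|^2\le(1-\delta)\Ex\|\vs^k+\eta\ve^k\|^2$. Since $\ve^0=0$, the sequence $\ve$ is the one-step delay of $(\ve^{k+1})_{k\ge0}$. Thus
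\[
\sqrt{1-\rho}\,\rms{\ve}\le(1-\eta)\rms{\ve}+\sqrt{1-\delta}\,\big(\rms{\vs}+\eta\rms{\ve}\big)\le\Big(1-\frac{\eta\delta}2\Big)\rms{\ve}+\sqrt{1-\delta}\,\rms{\vs}.
\]
The claim follows from $\sqrt{1-\rho}\ge1-\eta\delta/6$.
\end{proof}

We now substitute one bound into the other. Write $M\define\rms{\vm}$ and $G\define\rms{\nabla f(c)}$.

\begin{lemma}[\textsc{Closing the loop}]\label{lem:loop}
$M^2\le\frac12G^2+C_0\big[\tau^2(\Psi_2+\pi_0\widetilde\Psi_2)+\tau^4\Psi_3\big]$.
\end{lemma}

\begin{proof}
Define the finite number $U$ by $\alpha U\define V+\frac{4\beta}\theta\rms{\ve}$. The definitions of $\vu^k$ and $\vv^k$, with $\bar\vs^k=-\alpha\bar\vg^k$, give
\[
\vx^k-c^k=\beta(\mI-\mH)(\vu^k-\ve^k),\qquad
\vs^k=\vv^k+(\beta+\theta)\mH\ve^k-\alpha\big(\nabla f(c^k)+\vm^k+\bzeta^k\big).
\]
Using smoothness, \eqref{spec}, \eqref{noise} and \eqref{dync}, we obtain
\begin{subequations}\label{three}
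\begin{align}
M&\le\beta L\big(\rms{\vu}+\rms{\ve}\big)\le\frac{\tau L}{\sqrt{\beta a}}\,U,\label{threeM}\\
\rms{\vs}&\le\alpha(U+G+M+\sigma),\\
\rms{\vt}&\le\tau L\big(G+M+\sigma/\sqrt N\big).
\end{align}
\end{subequations}
Since $\nu\le1$, Lemma~\ref{lem:dev} bounds $\alpha U$ with the coefficient $13\beta/(\sqrt\nu\,\theta)$ on $\rms{\ve}$. By Lemma~\ref{lem:ef}, that term is at most $39\varepsilon_1\rms{\vs}$. Inserting \eqref{three} and dividing by $\alpha$ yields
\begin{equation}\label{loop}
\boxed{\,U\le(39\varepsilon_1+3\varepsilon_2)(U+G+M)+R\,}
\end{equation}
where
\[
R\define39\varepsilon_1\sigma+\frac{3\varepsilon_2\sigma}{\sqrt N}+2\sigma\sqrt{\frac\beta{\nu\theta}}+2\varsigma_0\sqrt{\frac{\pi_0}{\nu\theta a}}.
\]
By \eqref{adm} and \eqref{spec}, $\tau L\le\theta a/40\le\sqrt{\beta a}/20$, so $M\le U/20$. Also $39\varepsilon_1+3\varepsilon_2\le0.465$, and $0.465\cdot1.05<\frac12$. Hence \eqref{loop} gives $U\le G+2R$, and \eqref{threeM} gives
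\[
M^2\le\frac{G^2}{200}+\frac{8\tau^2L^2}{\beta a}R^2
\le\frac{G^2}{200}+C_0\frac{\tau^2L^2}{\beta a}\Big(\varepsilon_1^2\sigma^2+\frac{\varepsilon_2^2\sigma^2}N+\frac{\beta\sigma^2}{\nu\theta}+\frac{\pi_0\varsigma_0^2}{\nu\theta a}\Big).
\]
The last step is Cauchy--Schwarz, with $C_0=8(39^2+3^2+2^2+2^2)$. After multiplication by $\tau^2L^2/(\beta a)$, the first and third terms in parentheses sum to $\tau^2\Psi_2$, the second equals $\tau^4\Psi_3$, and the fourth equals $\tau^2\pi_0\widetilde\Psi_2$.
\end{proof}

\section{Nonconvex proof}\label{app:ncvx}

\subsection{Proof of Theorem~\ref{thm:ncvx}}
Let $z^k=\nabla f(c^k)+\bar\vm^k$, the conditional mean of $\bar\vg^k$ given $\cF^k$. Smoothness, \eqref{dync} and \eqref{noise} give
\[
\Ex\tilde f(c^{k+1})\le\Ex\tilde f(c^k)-\tau\Ex\langle\nabla f(c^k),z^k\rangle+\frac{L\tau^2}2\Big(\Ex\|z^k\|^2+\frac{\sigma^2}N\Big).
\]
We have $\tau L\le\theta a/40<1$, and $\|z^k\|^2-2\langle\nabla f(c^k),z^k\rangle=\|\bar\vm^k\|^2-\|\nabla f(c^k)\|^2$. Therefore
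\begin{equation}\label{descent}
\Ex\tilde f(c^{k+1})\le\Ex\tilde f(c^k)+\frac\tau2\Big(\Ex\|\vm^k\|^2-\Ex\|\nabla f(c^k)\|^2+\tau\Psi_1\Big).
\end{equation}
Take $\rho=0$ and sum over $k<K$. Since $\tilde f\ge0$,
\[
G^2\le\frac{2\tilde f(x^0)}{\tau K}+\tau\Psi_1+M^2.
\]
Lemma~\ref{lem:loop} with $\pi_0=1/K$ now gives \eqref{main}.\qed

\subsection{Proof of Corollary~\ref{cor:ncvx}}\label{app:cor}
Under \eqref{choice}, $\nu=1-(1+\beta)^2/4\ge\frac12$, $\varepsilon_1\le\sqrt2/150<1/100$ and $a=\beta/\chi$. So \eqref{adm} holds for all $\tau\le\tau_{\max}\define\sqrt\nu\,\beta/(40L\chi)$. For such $\tau$, with $P\define L^2\sigma^2\chi/\delta^2$,
\begin{equation}\label{orders}
\Psi_2=\cO(P),\qquad\tau^2\Psi_3=\frac{L^2\sigma^2\varepsilon_2^2}{N\beta a}=\cO(P),\qquad\widetilde\Psi_2=\cO\Big(\frac{L^2\varsigma_0^2\chi^2}{\delta^3}\Big).
\end{equation}
Fix a positive $D\ge\tilde f(x^0)$ and choose
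\[
\tau=\min\left\{\Big(\frac D{\Psi_1K}\Big)^{1/2},\ \Big(\frac D{PK}\Big)^{1/3},\ \Big(\frac D{\widetilde\Psi_2}\Big)^{1/3},\ \tau_{\max}\right\},
\]
omitting entries with zero denominator. In \eqref{main}, bound $1/\tau$ by the sum of the reciprocals of the entries, and bound $\tau$ in each other term by the matching entry. The right side is then
\[
\cO\left(\Big(\frac{D\Psi_1}K\Big)^{1/2}+\Big(\frac{D^2P}{K^2}\Big)^{1/3}+\frac{(D^2\widetilde\Psi_2)^{1/3}}K+\frac D{\tau_{\max}K}\right),
\]
which is \eqref{rate}. For fixed $\sigma>0$ and $\varsigma_0$, the first term of \eqref{rate} dominates the second once $K\gtrsim N^3\chi^2/\delta^4$, and the third once $K\gtrsim N\chi^2/\delta^2$.\qed

\section{P\L{} convergence proof}\label{app:pl}

\subsection{Proof of Theorem~\ref{thm:pl}}
Take $\rho=\mu\tau/2$. This is allowed because $\mu\tau\le\eta\delta/3$ and $\mu\tau\le L\tau\le\theta a/40$. Applying Assumption~\ref{as:PL} to half of the gradient term in \eqref{descent} gives
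\[
\Ex\tilde f(c^{k+1})\le(1-\rho)\Ex\tilde f(c^k)+\frac\tau2\Big(\Ex\|\vm^k\|^2-\tfrac12\Ex\|\nabla f(c^k)\|^2+\tau\Psi_1\Big).
\]
Unrolling this recursion produces the weights $\Omega\pi_k$, so
\[
\Ex\tilde f(c^K)\le(1-\rho)^K\tilde f(x^0)+\frac{\tau\Omega}2\Big(M^2-\tfrac12G^2+\tau\Psi_1\Big).
\]
Apply Lemma~\ref{lem:loop}. The bounds $\tau\Omega/2\le1/\mu$, $\Omega\pi_0=(1-\rho)^{K-1}\le2(1-\rho)^K$ and $1-\rho\le\exp(-\rho)$ then give \eqref{mainPL}.\qed

\subsection{Proof of Corollary~\ref{cor:pl}}
Keep the notation of Appendix~\ref{app:cor}. Since $\mu\tau_{\max}\le\beta\le\eta\delta/3$, Theorem~\ref{thm:pl} applies to all $\tau\le\tau_{\max}$. Let $A_0\define\tilde f(x^0)+C_0\tau_{\max}^3\widetilde\Psi_2$, which has the stated order by \eqref{orders}. Choose
\[
\tau=\min\Big\{\tau_{\max},\frac{2\ln T}{\mu K}\Big\},\qquad T\define\max\Big\{3,\frac{\mu^2A_0K}{\Psi_1}\Big\}.
\]
The first term of \eqref{mainPL} is at most $A_0\exp(-\mu\tau_{\max}K/2)+\Psi_1/(\mu^2K)$. By \eqref{orders}, the second is $\cO\big(\Psi_1\ln T/(\mu^2K)+P\ln^2T/(\mu^3K^2)\big)$. This proves \eqref{ratePL}. For fixed $L/\mu$ and up to logarithms, the $1/K$ term dominates the $1/K^2$ term once $K\gtrsim N\chi/\delta^2$, and the exponential term once $K\gtrsim\chi/\delta$.\qed

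\end{document}
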